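\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\bl}{\boldsymbol\lambda}
\newcommand{\bD}{\mathbf D}
\newcommand{\hT}{\widehat T}
\newcommand{\cT}{\widehat{\mathcal T}}
\newcommand{\one}{\mathbf 1}

\title{On Sharp Rate Penalties for Restricted Observation in Source Coding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the penalty for encoding a feature $Y=g(X)$ in place of a memoryless source $X$, with finite alphabets and finitely many tasks. Furutanpey and Bunte showed that the Lagrangian penalty vanishes exactly when $Y$ determines the weighted cost differences between the predictions used by some source optimum. We find the largest Lagrangian penalty when these differences vary by at most $\delta$ within each feature value. For every source law and feature map, its maximum over prediction sets and costs is $\psi(\delta)-\E\,\psi(\delta\,p(X\mid Y))$ nats, where $\psi(z)=\ln\frac{\sinh(z/2)}{z/2}$. We also find the exact worst case when only the feature model is known, prove an optimal converse, and give a bound at matched risks that one task family attains at all tolerances. Finally, for $m$ tasks sharing one prediction, with $m$ part of the input, it is NP-hard to distinguish equal rates at all tolerances from a gap of at least $(1-\varepsilon)\ln m$ at some tolerance.
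\end{abstract}

\section{Introduction}
In Coding for Machines, a device compresses its measurements so that a remote server can make predictions from them \citep{harell}. The encoder often receives a feature $Y=g(X)$ computed by a fixed network and never sees the source $X$. This restriction can cost rate even if the best uncompressed predictions are unchanged, because an encoder that sees $X$ can move its errors to the states where they are cheap \citep{martinian}.

\citet[Proposition~1]{fb} characterized when the restriction is free. At given task multipliers, the source and feature objectives agree if and only if some source optimum uses only predictions whose cost differences are functions of $Y$. A learned feature will rarely meet this condition exactly. For that case, they bound the penalty by divergences evaluated at the optimal output marginals of the two problems. Evaluating these bounds requires the source optimum, which is unavailable to a designer who has only the feature. The bounds also do not say how the penalty depends on the size of the violation.

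This dependence is not captured by binary examples. Suppose that cost differences vary by at most $\delta$ within a feature value. Merging two equally likely states can then cost $\ln\cosh(\delta/4)\approx\delta^2/32$ nats. Merging three can cost $\ln\frac{1+2\cosh(\delta/3)}{3}\approx\delta^2/27$, with costs arranged around a cycle. \emph{How large can the penalty be, and how large must it be, when the equality condition holds only approximately?}

We answer both questions for finite alphabets. Our main result, Proposition~\ref{prop:main}, gives the exact largest Lagrangian penalty for every source law and feature map, and also for every feature model with an unknown source. Proposition~\ref{prop:mean} gives a lower bound with the best possible modulus. Together they contain the equality criterion as the case of zero violation. Proposition~\ref{prop:risk} gives the exact worst case at matched risks without assuming that finite optimal multipliers exist. We then let the task scope expand. Under a nondegeneracy condition, one added task on the joint prediction can turn any violation into a gap arbitrarily close to $H(Y)$ (Proposition~\ref{prop:add}). When the number of tasks is part of the input, deciding equality at all tolerances is coNP-hard (Proposition~\ref{prop:graph}).

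\section{Task scope and coding objectives}
\subsection{Task families and rate--distortion theory}\label{sec:model}
We use the model of \citet{fb} and measure rates in nats. The memoryless source $X$ has a positive law $p_X$ on a finite set, and $Y=g(X)$. Write $p_y$ for the law of $X$ given $Y=y$. The decoder outputs $\hT$ in a finite set $\cT$ of permitted joint predictions. Task $q\in Q=\{1,\dots,m\}$ has conditional expected loss $c_q(x,t)$, and its feature cost is
\[
\bar c_q(y,t)=\E[c_q(X,t)\mid Y=y].
\]
Any collection of cost arrays can occur: let each reference output be $X$ and give all tasks the same prediction $t$. We allow real costs. An increasing affine change places each loss in $[0,1]$ and only reparametrizes its tolerance and multiplier.

For an observation $O\in\{X,Y\}$, tolerances $\bD\in\mathbb R^m$, and multipliers $\bl\ge0$, put $c_{\bl}=\sum_q\lambda_qc_q$, define $\bar c_{\bl}$ likewise, and set
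\begin{align*}
R_O(\bD;Q)&=\min_{p(t\mid o)}\{I(O;\hT): \E c_q(X,\hT)\le D_q\text{ for all }q\in Q\},\\
J_O(\bl)&=\min_{p(t\mid o)}\{I(O;\hT)+\E c_{\bl}(X,\hT)\}.
\end{align*}
The first quantity is the minimum asymptotic rate \citep{witsenhausen}. It is $+\infty$ for infeasible tolerances, and we drop $Q$ when it is fixed. Always $R_X\le R_Y$ and $\Delta J:=J_Y-J_X\ge0$. The channels form a compact convex set, so the minimax theorem gives, for every $\bD$,
\begin{equation}\label{eq:dual}
R_O(\bD)=\sup_{\bl\ge0}\{J_O(\bl)-\bl\cdot\bD\}.
\end{equation}

For a distribution $r$ on $\cT$, let
\[
\Phi_X(r)=-\E\ln\sum_t r(t)e^{-c_{\bl}(X,t)},\qquad
\Phi_Y(r)=-\E\ln\sum_t r(t)e^{-\bar c_{\bl}(Y,t)}.
\]
Then $J_O=\min_r\Phi_O(r)$ \citep{blahut}. We call the minimizers \emph{source-optimal} and \emph{feature-optimal} marginals. At a minimizer, the channel proportional to $r(t)e^{-c_{\bl}(x,t)}$, respectively $r(t)e^{-\bar c_{\bl}(y,t)}$, is optimal.

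\subsection{Related Work}
\paragraph{Exact preservation.}
\citet{harell} prove equality of source and feature rates for a fixed model output, under conditions on the attainable outputs. \citet{fb} prove the criterion described above. For optimal marginals $r_X,r_Y$, they also prove
\begin{equation}\label{eq:fb}
G(r_Y)\le\Delta J\le G(r_X),\qquad G=\Phi_Y-\Phi_X,
\end{equation}
express $G$ as a conditional divergence, and transfer these bounds to matched risks when finite optimal multipliers exist. More recently, \citet{armstrong} shows that merging states with identical regret profiles preserves a task's whole rate--regret curve. \citet{enttsel} show for Hamming loss that matching one operating point requires the posterior differences between the active labels. These two results concern exact agreement of cost differences. We solve the extremal problem for approximate agreement.

\paragraph{Distortion side information.}
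\citet{martinian} compute the benefit of observing error costs for particular models, including weighted binary Hamming loss and scaled quadratic loss at high resolution. We use their binary model to show that our lower bound is optimal. Their use of uniform sources on groups reappears in Section~\ref{sec:graph}.

\paragraph{Information inequalities.}
Our measure of violation is the projective diameter of the matrix $e^{-c}$ \citep{birkhoff}. Applying Hoeffding's lemma \citep{hoeffding} to $G$ gives $\Delta J\le\delta^2/8$, which exceeds the true worst case by a factor of at least three. Our proof tilts ranks exponentially. The same tilt of the uniform law describes the trade-off between divergence and area under the ROC curve \citep{khajavi}. The additional steps here are the reduction from cost differences to ranks, the exact correction for atoms, and a construction attaining the bound for every law. We also borrow a symmetrization from \citet{vbe} and a scalar inequality from the usual proof of Pinsker's inequality \citep[Lemma~2.5]{tsybakov}.

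\paragraph{Graphs and quadratic forms.}
Our hardness proof uses the theorem of \citet{ms}, in the copositive form familiar from \citet{dkp}, and the inapproximability of the independence number \citep{hastad,zuckerman}. Our part is to realize the quadratic form as a rate penalty.

\section{Comparing source and feature objectives}
\subsection{Cost contrasts}
The \emph{contrast} of a cost array $c$ is
\[
\square c(x,x';t,u)=c(x,t)-c(x,u)-c(x',t)+c(x',u).
\]
Let $\delta$ be a nonnegative function of $y$. We say that $c$ has \emph{defect at most $\delta$ on} $S\subseteq\cT$ if $|\square c(x,x';t,u)|\le\delta(y)$ whenever $g(x)=g(x')=y$ and $t,u\in S$. If $S$ is omitted, it is $\cT$. In these terms, the criterion of \citet{fb} says that $\Delta J=0$ exactly when $c_{\bl}$ has defect zero on the support of some source-optimal marginal.

For $z\ge0$ and a probability vector $p$, define
\[
\psi(z)=\ln\frac{\sinh(z/2)}{z/2},\quad\psi(0)=0,\qquad
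\Psi(z,p)=\psi(z)-\sum_a p(a)\,\psi\bigl(z\,p(a)\bigr).
\]
The function $\psi$ is the cumulant generating function of the uniform law on $[-\frac12,\frac12]$. It is nonnegative, increasing, and convex on $[0,\infty)$, and comparing power series gives $\psi(z)\le z^2/24$. The map $v\mapsto v\psi(zv)$ is therefore convex on $[0,1]$. By Jensen's inequality, if $p$ has at most $k$ atoms,
\begin{equation}\label{eq:Psi}
0\le\Psi(z,p)\le\psi(z)-\psi(z/k)\le z^2/24.
\end{equation}

\subsection{Exact worst-case penalty}
\begin{proposition}[Largest penalty]\label{prop:main}
Fix $\bl\ge0$ with $\bl\ne0$. Let $S\subseteq\cT$ contain the support of some source-optimal marginal, for example $S=\cT$. Suppose $c_{\bl}$ has defect at most $\delta$ on $S$.

\smallskip\noindent
(a) \emph{Known source law.} We have
\begin{equation}\label{eq:a}
J_Y(\bl)-J_X(\bl)\le\E\,\Psi\bigl(\delta(Y),p_Y\bigr)
=\E\Bigl[\psi\bigl(\delta(Y)\bigr)-\psi\bigl(\delta(Y)\,p(X\mid Y)\bigr)\Bigr],
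\end{equation}
where $p_Y$ denotes $p_y$ evaluated at $y=Y$. For every $p_X$, $g$, and $\delta$, equality holds for some finite prediction set and some costs for which $c_{\bl}$ has defect at most $\delta$.

\smallskip\noindent
(b) \emph{Known feature model.} With the minimum taken over channels $V$ from $Y$ to $S$,
\begin{equation}\label{eq:b}
J_X(\bl)\ge\min_V\Bigl\{I(Y;\hT)+\E\bar c_{\bl}(Y,\hT)-\E\,\Psi\bigl(\delta(Y),V(\cdot\mid Y)\bigr)\Bigr\}.
\end{equation}
For every law of $Y$, prediction set $S=\cT$, feature costs $\bar c_q$, and $\delta$, equality holds for some finite source and costs that induce this feature model and for which $c_{\bl}$ has defect at most $\delta$.
\end{proposition}

With $S=\cT$, neither bound uses a source optimum. Part (a) is a closed formula, and part (b) is a convex program on the feature alphabet. If $\delta$ is a positive constant and either $|S|\le k$ or each feature value merges at most $k$ states, then \eqref{eq:Psi} gives
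\[
\Delta J\le\ln\frac{\sinh(\delta/2)}{k\sinh(\delta/(2k))}\le\frac{\delta^2}{24}.
\]
The first inequality can be attained when every $p_y$ is uniform on $k$ states. The cases $k=2,3$ are the values quoted in the introduction. For a general law, $\Psi(z,p)$ equals $\frac{z^2}{24}(1-\sum_ap(a)^3)+O(z^4)$ as $z\to0$ and $\frac z2(1-\sum_ap(a)^2)-H(p)+o(1)$ as $z\to\infty$. The proof is in Appendices~\ref{app:rank} and~\ref{app:main}.

\subsection{Average contrasts and the converse}
A large contrast on rare states should have a small effect. The next bounds weight contrasts by their probabilities. Put $\phi(z)=e^{-|z|}-1+|z|$.

\begin{proposition}[Average contrasts]\label{prop:mean}
Fix $\bl\ge0$. Let $r$ be any feature-optimal marginal and $V(t\mid y)\propto r(t)e^{-\bar c_{\bl}(y,t)}$. Given $Y=y$, draw $X,X'$ from $p_y$ and $\hT,\hT'$ from $V(\cdot\mid y)$, all independently. Let $S$ contain the support of some source-optimal marginal, and put
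\[
Z=\square c_{\bl}(X,X';\hT,\hT'),\qquad
\rho(x,x')=\max_{t,u\in S}|\square c_{\bl}(x,x';t,u)|.
\]
Then
\begin{equation}\label{eq:mean}
\bigl[\Phi_X(r)-J_X\bigr]+\tfrac14\E\phi(Z)\;\le\;\Delta J\;\le\;\tfrac1{16}\E\rho(X,X')^2 .
\end{equation}
The constant $1/16$ cannot be decreased. Every function $f\ge0$ on $[0,\infty)$ such that $\Delta J\ge\E f(|Z|)$ in all finite models satisfies $f\le\phi/4$.
\end{proposition}

Both terms on the left of \eqref{eq:mean} are nonnegative. Thus $\Delta J\le\varepsilon$ forces $r$ to be $\varepsilon$-optimal for the source and forces $\E\phi(Z)\le4\varepsilon$. At $\varepsilon=0$, the marginal $r$ is source-optimal and every contrast on its support vanishes within each feature value. This is the necessity part of the earlier criterion. Its sufficiency part is \eqref{eq:a} with $\delta=0$. Appendix~\ref{app:mean} proves the proposition.

\subsection{Rate penalty at matched risks}
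\begin{proposition}[Matched risks]\label{prop:risk}
Suppose each $c_q$ has defect at most $\delta_q$, and put $\delta_{\bl}=\sum_q\lambda_q\delta_q$. For every $\bD\in\mathbb R^m$,
\begin{equation}\label{eq:envelope}
R_X(\bD)\ge\sup_{\bl\ge0}\Bigl\{J_Y(\bl)-\bl\cdot\bD-\E\,\Psi\bigl(\delta_{\bl}(Y),p_Y\bigr)\Bigr\}.
\end{equation}
There is a family on an enlarged prediction set, with the same $p_X$, $g$, defect bounds $\delta_q$, and function $R_Y$, for which equality holds at every $\bD$.

Moreover, if $R=R_X(\bD)$ is finite and $\sigma_q=(\E\delta_q(Y)^2)^{1/2}$, then
\begin{equation}\label{eq:shift}
R_Y\bigl(\bD+\sqrt{R/6}\;\boldsymbol\sigma\bigr)\le R.
\end{equation}
The constant $6$ cannot be increased.
\end{proposition}

Since $J_Y(\bl)=\min_{\bD}\{R_Y(\bD)+\bl\cdot\bD\}$, inequality \eqref{eq:envelope} is the best possible bound on $R_X$ in terms of $R_Y$, $p_X$, $g$, and the $\delta_q$. It also covers tolerances that are infeasible from $Y$. Inequality \eqref{eq:shift} says that, at the same rate, feature coding adds at most $\sigma_q\sqrt{R/6}$ to the risk of every task simultaneously, whatever the number of tasks (Appendix~\ref{app:risk}).

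If $\bl_Y$ attains \eqref{eq:dual} for $Y$, then \eqref{eq:envelope} gives $R_Y(\bD)-R_X(\bD)\le\E\,\Psi(\delta_{\bl_Y}(Y),p_Y)$. These are worst-case statements. On an individual model, \eqref{eq:fb} can be numerically tighter, but it uses two optimizers that already determine $\Delta J$.

\section{Finite families with large penalties}
\subsection{Cyclic tasks}\label{sec:cyclic}
Let $p$ be a positive law on $\{1,\dots,k\}$. For $u\in\{1,\dots,k\}$, tile $[-\frac12,\frac12]$ from left to right by intervals of lengths $p(u),\dots,p(k),p(1),\dots,p(u-1)$. Let $s_u(a)$ be the midpoint of the interval belonging to $a$. Then
\begin{equation}\label{eq:score}
\sum_ap(a)s_u(a)=0,\qquad s_u(a)=s_1(a)-\sum_{j<u}p(j)+\one\{a<u\}.
\end{equation}
For $a<a'$, the difference $\one\{a<u\}-\one\{a'<u\}$ lies in $\{0,1\}$. Every contrast of $(a,u)\mapsto s_u(a)$ therefore has absolute value at most one.

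Now fix $p_X$, $g$, feature costs $\bar c_q$, and functions $\delta_q\ge0$. Number the states within each feature value, and let $s^y$ be the scores for $p_y$. Attach to each prediction $t$ a vector $\mathbf u=(u_y)_y$ of starting positions. The \emph{cyclic family} has costs
\begin{equation}\label{eq:cyclic}
c_q\bigl(x,(t,\mathbf u)\bigr)=\bar c_q(y,t)-\delta_q(y)\,s^y_{u_y}(x),\qquad y=g(x).
\end{equation}
By \eqref{eq:score}, its feature costs are $\bar c_q$ and its defects are at most $\delta_q$. An encoder observing $Y$ gains nothing from $\mathbf u$, so $R_Y$ and $J_Y$ are unchanged. An encoder observing $X$ can favor starting positions that place $X$ far to the right. This family attains \eqref{eq:a} and \eqref{eq:envelope}.

\subsection{Adding a requirement on the feature}
The bound on $R_Y(\bD)-R_X(\bD)$ involves a multiplier, and it cannot be replaced by a bound that tends to zero with the $\delta_q$ alone. To show this, we enlarge the predictions to pairs $(t,\hat y)$, where $\hat y$ is a feature value, and leave the existing costs unchanged. We then add one \emph{feature task}, whose loss is a function of $(y,t,\hat y)$. Such a task has defect zero, so by itself it incurs no penalty at any tolerance.

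\begin{proposition}[Added feature task]\label{prop:add}
If every $c_q$ has defect zero, then $R_X=R_Y$ at all tolerances after adding any feature task. Suppose instead that some $c_q$ does not have defect zero and that, for this $q$ and some $y$, the function $\bar c_q(y,\cdot)$ is not constant. Then for every $\varepsilon>0$ there are a feature task and tolerances for the expanded family at which
\[
R_X\le\varepsilon,\qquad R_Y=H(Y).
\]
\end{proposition}

The first assertion is the known averaging result \citep{fb,armstrong}. In the second, $H(Y)$ is the largest finite value that $R_Y$ can take, and the defect may be arbitrarily small (Appendix~\ref{app:add}).

\subsection{Equality at every tolerance}\label{sec:graph}
Defect zero on all of $\cT$ is easy to test, but it is not necessary for equality at all tolerances. Predictions with nonzero contrasts may never be needed. Whether they are needed can depend on large groups of tasks. For a graph on the vertex set $Q$ and $F\subseteq Q$, let $\alpha(F)$ be the largest size of an independent set contained in $F$. Write $\ln^+v=\max\{0,\ln v\}$.

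\begin{proposition}[Graph families]\label{prop:graph}
Given a graph on $Q=\{1,\dots,m\}$ and an integer $1\le\kappa\le m$, one can construct in polynomial time a uniform source, a feature map, and cost tables with entries in $\{0,\frac12,1\}$ for $m$ tasks sharing one prediction, with the following property. For every nonempty $F\subseteq Q$, the two observations have the same feasible tolerances, and
\begin{equation}\label{eq:graph}
\max_{\bD\text{ feasible}}\bigl[R_Y(\bD;F)-R_X(\bD;F)\bigr]=\ln^+\frac{\alpha(F)}{\kappa}.
\end{equation}
For every fixed $\varepsilon\in(0,\frac12)$, it is NP-hard to distinguish the following cases from the explicit tables:
\begin{enumerate}
\item[(i)] $R_X(\bD)=R_Y(\bD)$ for every $\bD$;
\item[(ii)] $R_X(\bD)\le\varepsilon\ln m$ and $(1-\varepsilon)\ln m\le R_Y(\bD)<\infty$ for some $\bD$.
\end{enumerate}
\end{proposition}

At one multiplier, comparing the observations involves only two convex programs. Unless $\mathrm P=\mathrm{NP}$, there is no polynomial-time criterion for all tolerances at once. Testing smaller families does not suffice either. For $m\ge2$, the graph without edges and $\kappa=m-1$ give a feature that preserves the entire rate function of every proper subfamily, but not that of the full family (Appendix~\ref{app:graph}).

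\section{Conclusion}
For finite alphabets, a bound on the cost contrasts determines an exact worst-case Lagrangian penalty, given either the source law and feature map or the feature model. Cyclic costs attain it in both cases. Conversely, contrasts between the predictions used by a feature optimum force a penalty with the optimal modulus $\phi/4$. Small defects guarantee small additional risks at a fixed rate. They do not guarantee a small additional rate at fixed risks, and exact preservation of all tolerances for a large task family is hard to decide.

\appendix
\section{Proofs of the coding results}
\subsection{A sharp inequality for bounded contrasts}\label{app:rank}
For a pair $(A,B)$ of finite random variables, $\E_\otimes$ denotes expectation under the product of their marginals. We discard values of probability zero.

\begin{lemma}\label{lem:rank}
Let $A$ have law $p$, and suppose all contrasts of $f(a,b)$ have absolute value at most $z$. Then
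\[
\E_\otimes f-\E f(A,B)-I(A;B)\le\Psi(z,p).
\]
\end{lemma}

\begin{proof}
Let $W_a$ be the law of $B$ given $A=a$. Expanding the product verifies
\begin{equation}\label{eq:pair}
\E_\otimes f-\E f=\frac12\sum_{a,a'}p(a)p(a')\sum_b\bigl[W_{a'}(b)-W_a(b)\bigr]\bigl[f(a,b)-f(a',b)\bigr].
\end{equation}
The first bracket sums to zero over $b$. The second stays in an interval of length $z$ as $b$ varies. Subtracting the center of that interval gives
\begin{equation}\label{eq:tv}
\E_\otimes f-\E f\le\frac z4\sum_b\sum_{a,a'}p(a)p(a')\,|W_a(b)-W_{a'}(b)|.
\end{equation}
This proves the lemma for $z=0$, so assume $z>0$.

For each $b$, tile $[-\frac12,\frac12]$ by intervals of lengths $p(a)$, in nondecreasing order of $W_a(b)$. Let $\tau_b(a)$ be the midpoint of the interval of $a$. Then $2\tau_b(a)$ is the mass preceding $a$ minus the mass following it. Hence
\[
\sum_{a,a'}p(a)p(a')|W_a(b)-W_{a'}(b)|
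=2\sum_{a'\text{ before }a}p(a)p(a')\bigl[W_a(b)-W_{a'}(b)\bigr]
=4\sum_ap(a)W_a(b)\tau_b(a),
\]
and the right side of \eqref{eq:tv} equals $z\,\E\tau_B(A)$.

Under the probability density proportional to $e^{zv}$ on $[-\frac12,\frac12]$, the interval of $a$ has mass
\begin{equation}\label{eq:tilt}
\nu_b(a)=e^{z\tau_b(a)}\frac{\sinh(zp(a)/2)}{\sinh(z/2)}
=p(a)\exp\bigl\{z\tau_b(a)+\psi(zp(a))-\psi(z)\bigr\}.
\end{equation}
Thus $\nu_b$ is a probability vector, whichever order was used. Taking logarithms,
\begin{equation}\label{eq:kl}
\E\,D_{\mathrm{KL}}\bigl(P_{A\mid B}(\cdot\mid B)\,\Vert\,\nu_B\bigr)=I(A;B)-z\,\E\tau_B(A)+\Psi(z,p).
\end{equation}
The left side is nonnegative, which completes the proof.
\end{proof}

\begin{lemma}\label{lem:cycle}
Let $p$ be a positive law on $\{1,\dots,k\}$, with the scores $s_u$ of Section~\ref{sec:cyclic}. For every $z\ge0$, there is a pair $(A,U)$ in which $A$ has law $p$, $U$ has a positive law on $\{1,\dots,k\}$, and
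\[
z\,\E s_U(A)-I(A;U)=\Psi(z,p).
\]
\end{lemma}

\begin{proof}
For $z=0$, take $U$ uniform and independent of $A$. For $z>0$, define $\nu_u$ by \eqref{eq:tilt} with $s_u$ in place of $\tau_b$. We show that $p$ is a mixture of the $\nu_u$. With indices modulo $k$, define a linear map on $\mathbb R^k$ by
\[
(Lv)(a)=\frac{v(a-1)}{1-e^{-zp(a-1)}}-\frac{v(a)}{e^{zp(a)}-1}.
\]
In the tiling that starts at $u$, let $\xi^+$ be the right endpoint of the interval of $a-1$, and $\xi^-$ the left endpoint of the interval of $a$. An interval $[\xi,\xi']$ has tilted mass $(e^{z\xi'}-e^{z\xi})/(2\sinh(z/2))$. Therefore
\[
(L\nu_u)(a)=\frac{e^{z\xi^+}-e^{z\xi^-}}{2\sinh(z/2)}=\one\{a=u\},
\]
because $\xi^+=\xi^-$ when $a\ne u$, and $\xi^\pm=\pm\frac12$ when $a=u$. So $L$ is surjective, hence invertible, and $\omega=Lp$ satisfies $p=\sum_u\omega(u)\nu_u$. Summing the coordinates gives $\sum_u\omega(u)=1$. Each $\omega(u)$ is positive, since
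\[
\frac{v}{1-e^{-zv}}>\frac1z>\frac{v'}{e^{zv'}-1}\qquad(v,v'>0).
\]
Draw $U$ from $\omega$ and then $A$ from $\nu_U$. Identity \eqref{eq:kl} holds for $(A,U)$ and the scores $s_u$, and its left side is zero.
\end{proof}

\subsection{Largest penalty}\label{app:main}
\paragraph{The two inequalities.}
Take any channel from $X$ to $\hT$, and let $V(t\mid y)=\Pr(\hT=t\mid Y=y)$. The chain rule gives
\begin{equation}\label{eq:split}
I(X;\hT)+\E c_{\bl}(X,\hT)=I(Y;\hT)+\E\bar c_{\bl}(Y,\hT)-\E\,\Gamma(Y),
\end{equation}
where
\[
\Gamma(y)=\E[\bar c_{\bl}(y,\hT)\mid Y=y]-\E[c_{\bl}(X,\hT)\mid Y=y]-I(X;\hT\mid Y=y).
\]
The first term of $\Gamma(y)$ is the expectation of $c_{\bl}$ under $p_y\otimes V(\cdot\mid y)$. Now choose a source-optimal channel with outputs in $S$, so that the left side of \eqref{eq:split} is $J_X$. Contrasts are unchanged when an array is transposed. We may therefore apply Lemma~\ref{lem:rank}, conditionally on $Y=y$, with either $A=X$ or $A=\hT$:
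\[
\Gamma(y)\le\Psi(\delta(y),p_y),\qquad \Gamma(y)\le\Psi\bigl(\delta(y),V(\cdot\mid y)\bigr).
\]
The first bound and $I(Y;\hT)+\E\bar c_{\bl}(Y,\hT)\ge J_Y$ give \eqref{eq:a}. The second gives \eqref{eq:b}.

\paragraph{Attainment for a known source law.}
Consider the cyclic family \eqref{eq:cyclic} and any $\bl\ge0$. Its weighted cost has defect at most $\delta_{\bl}=\sum_q\lambda_q\delta_q$. For each $y$, take the pair of Lemma~\ref{lem:cycle} for $p=p_y$ and $z=\delta_{\bl}(y)$, and let $\omega_y$ be the law of its second component.

Given $X=x$ with $g(x)=y$, make the following draws independently. Draw $\hT$ from a feature-optimal channel for the costs $\bar c_{\bl}$. Draw $U_y$ from the conditional law of $U$ given $A=x$ in the pair for $y$. Draw every other $U_{y'}$ from $\omega_{y'}$. Given $(Y,\hT)$, the vector $\mathbf U$ has law $\bigotimes_y\omega_y$, so it is independent of $(Y,\hT)$. Given $Y=y$, the pair $(X,U_y)$ is independent of the remaining outputs. Consequently
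\[
I(X;\hT,\mathbf U)=I(Y;\hT)+I(X;U_Y\mid Y).
\]
The expected weighted cost is $\E\bar c_{\bl}(Y,\hT)-\E[\delta_{\bl}(Y)s^Y_{U_Y}(X)]$. By Lemma~\ref{lem:cycle}, the objective of this channel is $J_Y-\E\,\Psi(\delta_{\bl}(Y),p_Y)$. Together with \eqref{eq:a}, this proves
\begin{equation}\label{eq:cyclicJ}
J_X(\bl)=J_Y(\bl)-\E\,\Psi(\delta_{\bl}(Y),p_Y)\qquad\text{for every }\bl\ge0.
\end{equation}
For the fixed $\bl$ of Proposition~\ref{prop:main}, take $\delta_q=\delta/\sum_j\lambda_j$ to finish part (a).

\paragraph{Attainment for a known feature model.}
Let $V$ attain the minimum in \eqref{eq:b}. For each $y$, let $s^y$ now be the cyclic scores of $V(\cdot\mid y)$ on its support. Given $Y=y$, let $(\hT,U)$ be the pair of Lemma~\ref{lem:cycle} for this law and $z=\delta(y)$. Put $X=(Y,U)$. For $t$ in the support of $V(\cdot\mid y)$, define
\[
h\bigl((y,u),t\bigr)=-\delta(y)\Bigl(s^y_u(t)-\E\bigl[s^y_U(t)\mid Y=y\bigr]\Bigr).
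\]
For all other $t$, set $h((y,u),t)=h((y,u),t_y)$, where $t_y$ is a fixed element of that support. Then $h$ has defect at most $\delta$, and $\E[h(X,t)\mid Y]=0$ for every $t$. The costs $c_q=\bar c_q+h/\sum_j\lambda_j$ thus induce the given feature model, and $c_{\bl}=\bar c_{\bl}+h$ has defect at most $\delta$.

By \eqref{eq:score}, $\sum_tV(t\mid y)s^y_u(t)=0$ for each $u$. Hence $\E h(X,\hT)=-\E[\delta(Y)s^Y_U(\hT)]$. Also $I(X;\hT)=I(Y;\hT)+I(U;\hT\mid Y)$. By Lemma~\ref{lem:cycle}, the objective of the channel from $X$ to $\hT$ equals the right side of \eqref{eq:b}. This finishes part (b).\qed

\subsection{Average contrasts}\label{app:mean}
\paragraph{The lower bound.}
Put $h(x,t)=c_{\bl}(x,t)-\bar c_{\bl}(g(x),t)$ and
\[
\ell(x)=\ln\sum_tV(t\mid g(x))e^{-h(x,t)},\qquad w(x,t)=-h(x,t)-\ell(x).
\]
By the definitions, $J_Y-\Phi_X(r)=\Phi_Y(r)-\Phi_X(r)=\E\ell(X)$. This is $G(r)$ in \eqref{eq:fb}. Since $X$ and $\hT$ are independent given $Y$, we have $\E h(X,\hT)=0$ and $\E e^{w(X,\hT)}=1$. The inequality $e^v-1-v\ge\phi(v)$ then gives
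\[
\E\ell(X)=\E\bigl[e^{w(X,\hT)}-1-w(X,\hT)\bigr]\ge\E\phi\bigl(w(X,\hT)\bigr).
\]
The standard integrals of $(1-\cos vs)/s^2$ and $(1-\cos vs)/(1+s^2)$ over $\mathbb R$ are $\pi|v|$ and $\pi(1-e^{-|v|})$. Subtracting them,
\[
\phi(v)=\int_{\mathbb R}\frac{1-\cos vs}{\pi s^2(1+s^2)}\,ds.
\]
For independent and identically distributed $\xi,\xi'$,
\[
1-\E\cos s(\xi-\xi')=1-|\E e^{is\xi}|^2\le1-(\E\cos s\xi)^2\le2(1-\E\cos s\xi).
\]
Integrating gives $\E\phi(\xi-\xi')\le2\E\phi(\xi)$. Apply this given $X$ to $w(X,\hT)$ and $w(X,\hT')$. Apply it again given $(Y,\hT,\hT')$ to $w(X,\hT)-w(X,\hT')$ and $w(X',\hT)-w(X',\hT')$. Within a feature value, $\square w=-\square c_{\bl}$. So $\E\phi(Z)\le4\E\phi(w(X,\hT))$, which proves the lower bound in \eqref{eq:mean}.

\paragraph{The upper bound.}
Use the notation of Lemma~\ref{lem:rank}, let $A'$ be an independent copy of $A$, and put $d(a,a')=\frac12\sum_b|W_a(b)-W_{a'}(b)|$. We first prove
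\begin{equation}\label{eq:pinsker}
\E\,d(A,A')^2\le I(A;B).
\end{equation}
Let $\omega$ be the law of $B$. For each $b$, put $v=W_A(b)/\omega(b)-1$ and $v'=W_{A'}(b)/\omega(b)-1$. These variables are independent, identically distributed, and at least $-1$. Since $\sum_b\omega(b)(3+v+v')=3$, the Cauchy--Schwarz inequality gives
\[
d(A,A')^2\le\frac34\sum_b\omega(b)\frac{(v-v')^2}{3+v+v'}.
\]
Clearing denominators verifies the identity
\[
\frac{v^2}{3+v}+\frac{v'^2}{3+v'}-\frac{(v-v')^2}{3+v+v'}
=\frac{vv'}{(3+v)(3+v')}\left[3+\frac{(3+2v)(3+2v')}{3+v+v'}\right].
\]
For fixed $b$, the expectation of its right side is
\[
3\Bigl(\E\frac{v}{3+v}\Bigr)^2+\int_0^\infty\Bigl(\E\,\frac{v(3+2v)}{3+v}\,e^{-s(v+3/2)}\Bigr)^2ds\ge0.
\]
Therefore
\[
\E\,d(A,A')^2\le\sum_b\omega(b)\,\E\frac{3v^2}{2(3+v)}\le\sum_b\omega(b)\,\E\bigl[(1+v)\ln(1+v)-v\bigr]=I(A;B).
\]
For the second inequality, the difference of the two functions of $v$ vanishes at zero together with its derivative. Its second derivative is $(1+v)^{-1}-27(3+v)^{-3}$, which is nonnegative by the inequality of arithmetic and geometric means. This proves \eqref{eq:pinsker}.

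Now take a source-optimal channel with outputs in $S$. Condition on $Y=y$, and let $A$ be its input and $B$ its output. With $f=c_{\bl}$, the inner sum in \eqref{eq:pair} is at most $\rho(a,a')d(a,a')$. Since $\frac12\rho d\le\rho^2/16+d^2$, inequality \eqref{eq:pinsker} yields $\Gamma(y)\le\frac1{16}\E[\rho(X,X')^2\mid Y=y]$. Substituting into \eqref{eq:split} proves the upper bound.

\paragraph{Optimality.}
For constant $Y$ and a fair bit $X$, the cyclic family with $\delta_{\bl}=\delta$ has $\Delta J=\ln\cosh(\delta/4)$ and, for $S=\cT$, $\E\rho^2=\delta^2/2$. Their ratio tends to $1/16$ as $\delta\to0$.

For the lower bound, let $Y$ be a fair bit, let $K$ be an independent Bernoulli$(\eta)$ variable, and put $X=(Y,K)$. For $\beta,z>0$, take one task with $\lambda=1$, binary predictions, and cost $\one\{t\ne y\}(\beta+z(k-\eta))$. By symmetry and convexity, the uniform marginal minimizes both $\Phi_X$ and $\Phi_Y$. With $\theta=1/(1+e^\beta)$,
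\[
\Delta J=\E\ln\bigl(1-\theta+\theta e^{-z(K-\eta)}\bigr),\qquad
\Pr(|Z|=z)=4\theta(1-\theta)\eta(1-\eta).
\]
An admissible $f$ satisfies $f(z)\le\Delta J/\Pr(|Z|=z)$. Letting $\beta\to\infty$ gives
\[
f(z)\le\frac{(1-\eta)e^{z\eta}+\eta e^{-z(1-\eta)}-1}{4\eta(1-\eta)},
\]
which tends to $\phi(z)/4$ as $\eta\to0$. Any model with $X=Y$ gives $f(0)=0$.\qed

\subsection{Matched risks}\label{app:risk}
The cost $c_{\bl}$ has defect at most $\delta_{\bl}$. Substituting \eqref{eq:a}, which is trivial at $\bl=0$, into \eqref{eq:dual} gives \eqref{eq:envelope}. For the cyclic family built from the same feature costs, \eqref{eq:cyclicJ} and \eqref{eq:dual} give equality at every $\bD$.

To prove \eqref{eq:shift}, take a channel attaining $R=R_X(\bD)$. The feature channel $V(t\mid y)=\Pr(\hT=t\mid Y=y)$ has rate $I(Y;\hT)\le R$ and risks $\E\bar c_q(Y,\hT)$. For $z>0$, apply Lemma~\ref{lem:rank} to $zc_q$ given $Y$, and use \eqref{eq:Psi}:
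\[
z\bigl[\E\bar c_q(Y,\hT)-\E c_q(X,\hT)\bigr]\le I(X;\hT\mid Y)+\frac{z^2\sigma_q^2}{24}\le R+\frac{z^2\sigma_q^2}{24}.
\]
Dividing by $z$ and taking the infimum bounds the bracket by $\sigma_q\sqrt{R/6}$. The same $V$ serves every $q$.

For optimality, take constant $Y$, a uniform $X$ on $k\ge2$ states, and the single cost $c(x,u)=-s_u(x)$, so that we may take $\sigma=1$. Every feature channel has risk zero. In Lemma~\ref{lem:cycle}, the variable $s_U(X)$ has the exponential tilt, with parameter $z$, of the uniform law on the $k$ midpoints. That law has mean zero, variance $v_k=(1-k^{-2})/12$, and cumulant generating function $\Lambda(z)=\psi(z)-\psi(z/k)$. The source channel therefore has risk $-\Lambda'(z)$ and rate $z\Lambda'(z)-\Lambda(z)$. If \eqref{eq:shift} held with a constant $C$ in place of $6$, feasibility from $Y$ would require
\[
C\le\frac{z\Lambda'(z)-\Lambda(z)}{\Lambda'(z)^2}.
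\]
The right side tends to $1/(2v_k)$ as $z\to0$. Letting $k\to\infty$ gives $C\le6$.\qed

\subsection{Added feature task}\label{app:add}
The first assertion follows from \eqref{eq:envelope} and \eqref{eq:dual}, since all defects remain zero.

For the second, consider arrays $h(t\mid x)$ whose rows sum to zero, and the linear functionals
\[
\ell_1(h)=\E\sum_th(t\mid X)\,\bar c_q(Y,t),\qquad
\ell_2(h)=\E\sum_th(t\mid X)\bigl[c_q(X,t)-\bar c_q(Y,t)\bigr].
\]
Some $\bar c_q(y,\cdot)$ is nonconstant, so some $h$ depending only on $g(x)$ has $\ell_1(h)\ne0$. For this $h$, $\ell_2(h)=0$. The defect is nonzero, so some row of $c_q-\bar c_q$ is nonconstant and $\ell_2$ is not the zero functional. The two functionals are thus linearly independent. Fix $h$ with $\ell_1(h)=1$ and $\ell_2(h)=-1$.

Let $W_0$ be the channel whose output is uniform and independent of $X$, and let $D_q$ be its risk for task $q$. For sufficiently small $\eta>0$, the array $W_\eta=W_0+\eta h$ is a channel with mutual information at most $\varepsilon$. Add the feature task with loss
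\[
-\bar c_q(y,t)+\eta\,\one\{\hat y\ne y\}
\]
and tolerance $-D_q$. Give task $q$ the tolerance $D_q$, and give each other task its maximum cost as tolerance.

Under $W_\eta$, we have $\E c_q=D_q$ and $\E\bar c_q=D_q+\eta$. With a constant $\widehat Y$, both requirements hold, so $R_X\le\varepsilon$. For a feature channel, $\E c_q=\E\bar c_q$. Adding the two requirements then gives $\eta\Pr(\widehat Y\ne Y)\le0$, so its rate is at least $H(Y)$. Using $W_0$ together with $\widehat Y=Y$ attains this rate.\qed

\subsection{Graph families}\label{app:graph}
We use two published results. Let $\mathrm{Adj}$ be the adjacency matrix of the graph. The theorem of \citet{ms}, applied to the complement of the subgraph induced on $F$, states that every $w\ge0$ supported on $F$ satisfies
\begin{equation}\label{eq:ms}
(\one^\top w)^2\le\alpha(F)\,w^\top(\mathrm{Id}+\mathrm{Adj})\,w.
\end{equation}
The theorem of \citet{zuckerman}, in gap form and after complementation, states that for every $\gamma\in(0,\frac12)$ it is NP-hard to distinguish $m$-vertex graphs with $\alpha(Q)\le m^\gamma$ from those with $\alpha(Q)\ge m^{1-\gamma}$.

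\paragraph{Construction.}
Put $M_0=\kappa(\mathrm{Id}+\mathrm{Adj})$ and $M_1=\one\one^\top$. For $i\in\{0,1\}$ and $z\in\mathbb R^m$, define
\[
P_i(z)=z^\top M_iz+2\,\one^\top M_{1-i}z+\one^\top M_i\one .
\]
These polynomials have nonnegative integer coefficients, and
\begin{equation}\label{eq:poly}
P_1(z)-P_0(z)=(z-\one)^\top(M_1-M_0)(z-\one).
\end{equation}
They therefore have the same value $N$ and the same gradient at $z=\one$. Here $N=2\,\one^\top(M_0+M_1)\one$, so $2m^2\le N\le4\kappa m^2$. List the monomials of $P_i$ with multiplicity:
\[
P_i(z)=\sum_{j\in\mathbb Z_N}\prod_qz_q^{a_{i,q}(j)},\qquad a_{i,q}(j)\in\{0,1,2\}.
\]
Equality of the gradients says that $\mu_q=N^{-1}\sum_ja_{i,q}(j)$ does not depend on $i$. Let $X=(X_0,X_1)$ be uniform on $\mathbb Z_N^2$, let $Y=X_0$, let $\cT=\{0,1\}\times\mathbb Z_N$, and set
\[
c_q\bigl(x,(i,u)\bigr)=1-\tfrac12a_{i,q}(u-x_i).
\]
The tables have $2mN^3$ entries. Averaging over $X_1$ leaves the costs of $(0,u)$ unchanged and replaces those of $(1,u)$ by $1-\mu_q/2$.

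\paragraph{The two objectives.}
Put $z_q=e^{\lambda_q/2}\ge1$ and $|\bl|=\sum_q\lambda_q$. Both $\Phi_X$ and $\Phi_Y$ are convex and invariant under separate cyclic shifts of the two copies of $\mathbb Z_N$ in $\cT$. It suffices to consider marginals that spread a mass $\theta_i$ uniformly over copy $i$. For these,
\[
\Phi_X=|\bl|-\ln\frac{\theta_0P_0(z)+\theta_1P_1(z)}N,\qquad
\Phi_Y=|\bl|-\ln\Bigl(\theta_0\frac{P_0(z)}N+\theta_1\prod_qz_q^{\mu_q}\Bigr).
\]
The inequality of arithmetic and geometric means gives $\prod_qz_q^{\mu_q}\le P_0(z)/N$. Hence
\begin{equation}\label{eq:graphJ}
J_Y(\bl)=|\bl|-\ln\frac{P_0(z)}N,\qquad \Delta J(\bl)=\ln^+\frac{P_1(z)}{P_0(z)}.
\end{equation}

\paragraph{The largest gap.}
Fix $F$ and write $\alpha=\alpha(F)$. The multipliers for this subfamily are those supported on $F$. For them, $w=z-\one$ is nonnegative and supported on $F$. By \eqref{eq:ms} and \eqref{eq:poly},
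\[
P_1(z)-P_0(z)\le\Bigl(\frac\alpha\kappa-1\Bigr)w^\top M_0w,\qquad 0\le w^\top M_0w\le z^\top M_0z\le P_0(z).
\]
Thus $\Delta J\le\ln^+(\alpha/\kappa)$. By \eqref{eq:dual}, every $\bD$ satisfies
\begin{equation}\label{eq:graphR}
R_X(\bD;F)\le R_Y(\bD;F)\le R_X(\bD;F)+\ln^+(\alpha/\kappa).
\end{equation}
The feasible tolerances therefore coincide, and \eqref{eq:graph} holds when $\alpha\le\kappa$.

Suppose $\alpha>\kappa$, and let $C\subseteq F$ be an independent set of size $\alpha$. Set $D_q=1-1/\alpha$ on $C$ and $D_q=1$ elsewhere. Exactly $\alpha^2$ of the listed monomials of $P_1$ have degree two in the variables indexed by $C$. Let $K$ be uniform on their indices and independent of $X$, and output $(1,X_1+K)$. For $q\in C$, we have $\E a_{1,q}(K)=2/\alpha$, so this channel is feasible. Hence $R_X(\bD;F)\le\ln(N/\alpha^2)$.

For the feature, take $\lambda_q=\beta$ on $C$ and zero elsewhere. Since $C$ is independent, $P_0(z)=\kappa\alpha e^\beta+O(e^{\beta/2})$ as $\beta\to\infty$. By \eqref{eq:dual} and \eqref{eq:graphJ},
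\[
R_Y(\bD;F)\ge\lim_{\beta\to\infty}\Bigl[\beta-\ln\frac{P_0(z)}N\Bigr]=\ln\frac N{\kappa\alpha}.
\]
The two bounds differ by $\ln(\alpha/\kappa)$, so \eqref{eq:graphR} forces
\begin{equation}\label{eq:witness}
R_X(\bD;F)=\ln\frac N{\alpha^2},\qquad R_Y(\bD;F)=\ln\frac N{\kappa\alpha}.
\end{equation}
This proves \eqref{eq:graph}.

\paragraph{Hardness.}
Choose a rational $\gamma\in(0,\varepsilon/4]$, and take $F=Q$ and $\kappa=\lfloor m^\gamma\rfloor$. We may assume $m^\gamma\ge4$, since smaller graphs have bounded size. If $\alpha(Q)\le m^\gamma$, then $\alpha(Q)\le\kappa$ and case (i) holds. If $\alpha(Q)\ge m^{1-\gamma}$, then $\alpha(Q)>\kappa$. In that case \eqref{eq:witness} and $2m^2\le N\le4\kappa m^2$ give finite rates with
\[
R_X(\bD)\le\ln4+3\gamma\ln m\le\varepsilon\ln m,\qquad
R_Y(\bD)\ge\ln\frac{2m^2}{m^{1+\gamma}}\ge(1-\varepsilon)\ln m.
\]
This is case (ii).\qed

\end{document}
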